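# Equivariant Flat Outputs Without Orthogonal Sections: A Sharp Threshold for Linear Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat output is most useful when it shares the symmetry of the system. The known construction of group-valued equivariant flat outputs requires a section satisfying a restrictive orthogonality condition. We show that, for a broad class of systems, this condition can be replaced by a count of inputs, provided the output may depend on derivatives and is required only at generic jets. The class consists of real-analytic *linear cascades*: systems with symmetry group $G=\mathbb R^d\rtimes H$ that become linear and controllable once certain free variables are prescribed. If the linear part has at least two inputs and $\dim G$ is at most the total number $m$ of inputs, there is an equivariant flat output with values in $G\times\mathbb R^{m-\dim G}$. One input is not enough. For all $2\le d\le m$, we exhibit a flat mechanical system with $m$ inputs and a free $\mathbb R^d$ symmetry that has no analytic symmetry-preserving flat output of any order. For mechanical systems of any degree of underactuation, we deduce sufficient conditions in terms of the locked inertia. One of them holds on an open set of symmetric systems that have no configuration flat output.

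## I. Introduction

The trajectories of a *differentially flat* system correspond to unconstrained curves of a *flat output*, which reduces motion planning to interpolation. Robots also have symmetries, and a planner should respect them, so that displacing the task merely displaces the plan. This calls for an *equivariant* flat output. The outputs in the classical catalog [1] are mostly points and angles, and Martin, Murray, and Rouchon [2] asked whether a flat system with symmetry always has a symmetry-preserving flat output.

The geometric constructions for mechanical systems seek functions of the configuration alone. Rathinam and Murray [3] characterized such outputs for one unactuated degree of freedom, and Sato and Iwai [4] gave conditions on a candidate output when there are more. Welde, Kvalheim, and Kumar [5] introduced *geometric flat outputs*, which are equivariant and take values in the symmetry group $G$. They observed that $\dim G$ must equal the number $m$ of inputs. Under a regularity assumption, they then built such an output from any section orthogonal to a certain distribution $\Delta$. These sections can be sought numerically [6], but none exists when $\Delta$ is the whole tangent bundle.

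Symmetry enters differently in the cascade linearization of Clelland, Klotz, and Vassiliou [7], with which Klotz and Vassiliou [8] recently proved that the underactuated surface vessel is flat. Once the heading is prescribed, the translational dynamics of the vessel are linear and time-varying. The flat output consists of the heading and an output of this linear system. We call systems with this structure *linear cascades*. Their flatness follows from linear theory, but the resulting output loses the symmetry: a translation changes it by an amount that depends on derivatives of the heading. This suggests the following question.

> *When can the flat output of a symmetric linear cascade be exchanged for an equivariant one that contains the group variables?*

We consider analytic systems, groups $G=\mathbb R^d\rtimes H$, and outputs that depend on finitely many derivatives and are valid at generic jets. These groups include all those in the catalog of [5]. Let $r$ be the number of inputs of the linear part.

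1. **Two inputs suffice.** Every controllable linear cascade with $r\ge2$ and $\dim G\le m$ has an equivariant flat output valued in $G\times\mathbb R^{m-\dim G}$ (Theorem 1).
2. **One input does not.** For all $2\le d\le m$, some flat mechanical cascade with $G=\mathbb R^d$ and $r=1$ has no analytic symmetry-preserving flat output of any order (Theorem 2). The question of [2] thus has a negative answer for every $m\geq2$, even when $\dim G=m$.
3. **Isotropy can replace orthogonality.** A symmetric mechanical system with $u$ unactuated degrees of freedom and $\dim G\le m$ has such an output if the unactuated derivatives of its locked inertia vanish on a regular bundle of at least $u+2$ translation directions (Theorem 3). A pointwise eigenvalue test, together with a transversality condition, produces such a bundle (Corollary 2).

The algebraic tools are classical. We use the module description of linear systems due to Fliess [9], the solution of underdetermined linear equations without integration as in Gromov [10, §2.3.8], and a lemma on generators going back to Stafford [11] and to Guralnick, Levy, and Odenthal [12]. The way we use that lemma parallels the "no-name lemma" of invariant theory. To our knowledge, the three theorems are new.

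## II. Flat Outputs and Differential Modules

All systems and outputs are real analytic. A *differential function* is an analytic function of the system variables and finitely many of their time derivatives, defined on an open set of jets. *Generic* means belonging to an open dense set.

**Definition 1.** Let $\mathcal U$ be a nonempty open set of jets of solutions. A *flat output* on $\mathcal U$ is a differential function $y$, valued in an $m$-manifold, that maps the solutions with jets in $\mathcal U$ bijectively to the curves with jets in some open set. The inverse must also be given by differential functions. Thus $y,\dot y,\ddot y,\dots$ are coordinates on $\mathcal U$.

**Definition 2.** Let a Lie group $G$ act by symmetries. A flat output $y$ is:

1. *symmetry-preserving* if its derivative along each prolonged infinitesimal generator is a function of $y$ alone;
2. a *dynamic geometric flat output* if $\mathcal U$ is invariant, $y$ takes values in $G\times\mathbb R^{m-\dim G}$, and $y$ is equivariant for left multiplication on the first factor.

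The second property implies the first and requires $\dim G\le m$. The outputs of [5] are those for which $\dim G=m$ and $y$ depends only on the configuration.

Given at least one unconstrained variable, fix a connected open set of jets of these variables, and let $\mathcal K$ be the field of fractions of the differential functions on it. Write $D=d/dt$, and let $\mathcal R=\mathcal K[D]$ be the ring of linear differential operators. The *module* of an equation $L\xi=w$, with $L\in\mathcal R^{(n-r)\times n}$, is

$$M=\mathcal R^{1\times n}/\mathcal R^{1\times(n-r)}L .$$

Its elements are the linear outputs of the homogeneous equation $L\xi=0$.

**Fact 1** ([9], [13]). The following hold over any differential field $\mathcal K$ of characteristic zero.

1. $\mathcal R$ is a left and right principal ideal domain whose units are the nonzero elements of $\mathcal K$. Finitely generated torsion-free modules are free.
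2. The module of $\dot\xi=A\xi+Bf$ has rank $\dim f$. It is free if and only if there is no nonzero space $E$ of row vectors over $\mathcal K$ with $EB=0$ and $\dot\psi+\psi A\in E$ for all $\psi\in E$.
3. If $\mathcal K\subseteq\mathcal K'$, then $M$ embeds in $\mathcal K'\otimes M$, the module of the same equation over $\mathcal K'$. Hence if the latter is free, so is $M$, and a basis of $M$ is a basis of both.

**Definition 3.** The equation $L\xi=w$ is *controllable with $r$ inputs* if $M$ is free of rank $r$.

In this case $0\to\mathcal R^{1\times(n-r)}\to\mathcal R^{1\times n}\to M\to0$ is split exact, so $L$ has a right inverse over $\mathcal R$. Consequently, **for every $w$ with entries in $\mathcal K$, the equation has a particular solution with entries in $\mathcal K$.**

**Lemma 1.** *Let $E\neq0$ be a space as in Fact 1.2, and let $\Psi$ be its basis in reduced row echelon form. Then*

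$$\Psi B=0,\qquad \dot\Psi+\Psi A=\Lambda\Psi, \tag{1}$$

*where $\Lambda$ consists of the pivot columns of $\Psi A$. If $b^{(j)}$ is the highest derivative of an unconstrained variable $b$ occurring in $\Psi$, then $b^{(j+1)}$ occurs in $A$. In particular, $\Psi$ is constant if $A$ is.*

*Proof.* The pivot columns of $\Psi$ form an identity matrix, which identifies $\Lambda$. Hence $\dot\Psi$ is a polynomial in the entries of $\Psi$ and $A$. Since $\partial\dot\Psi/\partial b^{(j+1)}=\partial\Psi/\partial b^{(j)}\ne0$, the variable $b^{(j+1)}$ must occur in $A$. ∎

The next lemma is the source of the threshold. It is essentially contained in [11], [12], and we include the short proof.

**Lemma 2.** *Let $T$ be an $\mathcal R$-module of finite dimension over $\mathcal K$. Let $\epsilon:M\to T$ and $\epsilon':M'\to T$ be surjections from free modules of the same rank $r\ge2$. Then there is an isomorphism $\iota:M'\to M$ with $\epsilon\circ\iota=\epsilon'$.*

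*Proof.* First, no nonzero operator annihilates a nonzero module. The annihilator is a two-sided ideal, and taking the commutator with a nonconstant function lowers the order of an operator by exactly one. A nonzero annihilator would therefore contain a unit.

Next we claim that if $T=\mathcal Rt+T'$ for a submodule $T'$, then some element of $t+T'$ generates $T$. We use induction on $\dim T'$, the case $T'=0$ being trivial. Choose a simple submodule $T_0\subseteq T'$. The claim for $T/T_0$ gives $t_1\in t+T'$ with $T=\mathcal Rt_1+T_0$. By finite dimensionality, $\ell t_1=0$ for some $\ell\ne0$. Choose $t_0\in T_0$ with $\ell t_0\ne0$. Then $\mathcal R(t_1+t_0)$ contains $\ell t_0$, hence $T_0$, hence $t_1$. This proves the claim.

Now take a basis $\mu_1,\dots,\mu_r$ of $M$. By the claim, we may add a combination of the others to $\mu_1$ so that $t=\epsilon(\mu_1)$ generates $T$. Subtracting multiples of $\mu_1$ from the others gives a basis with images $(t,0,\dots,0)$. Likewise, $M'$ has a basis with images $(t',0,\dots,0)$, where $t'$ generates $T$.

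Write $t'=\ell_1t$ and $t=\ell_2t'$, and set

$$\tilde\mu_1=\mu_2+\ell_1\mu_1,\qquad \tilde\mu_2=\mu_1-\ell_2\tilde\mu_1 .$$

Then $\tilde\mu_1,\tilde\mu_2,\mu_3,\dots,\mu_r$ is a basis of $M$ with images $(t',0,\dots,0)$. Matching it with the basis of $M'$ defines $\iota$. ∎

## III. Linear Cascades and Mechanical Systems

Let $G=\mathbb R^d\rtimes H$, where the connected and possibly trivial Lie group $H$ acts through a representation $\rho$. For a curve $(x,h)$ in $G$, set

$$\chi=\rho(h)^{-1}x,\qquad \omega=h^{-1}\dot h,\qquad v=\rho(h)^{-1}\dot x=(D+\hat\omega)\chi,$$

where $\hat\omega=\rho_*\omega$.

**Definition 4.** A *linear cascade* has variables $(x,h)\in G$, $e\in\mathbb R^l$, and $b\in\mathbb R^k$, with $\dim H+k\ge1$. Its only equations are

$$L_1v+L_2e=w. \tag{2}$$

Here $L_1,L_2$ have entries in $\mathcal R$ and $w$ has entries in $\mathcal K$, where $\mathcal K$ is built from the jets of $(\omega,b)$. The group acts by left multiplication on $(x,h)$ and fixes $e$ and $b$.

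We call $(h,b)$ the *base*. The cascade is *controllable with $r$ fiber inputs* if (2), viewed as an equation for $(\chi,e)$, is controllable with $r$ inputs. Its total number of inputs is then $m=r+k+\dim H$.

A controllable cascade is generically flat: after subtracting a particular solution, the base together with any basis of $M$ is a flat output. By Fact 1.3, controllability can be checked in the world-frame variable $x$, over the larger field built from local coordinates on the base.

Many mechanical systems become linear cascades when some velocities are included in the base. As in [5], a *mechanical system* on $Q$ consists of a metric $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ with Riemannian connection $\nabla$, a potential $P$, and a control codistribution $F$ of rank $m$. The *unactuated subbundle* $UQ=(F^\sharp)^\perp$ has rank $u\ge1$. A curve is feasible exactly when

$$\langle\!\langle X,\nabla_{\dot q}\dot q+\operatorname{grad}P\rangle\!\rangle=0\quad\text{for all }X\in UQ. \tag{3}$$

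The distribution used in [5] is $\Delta=\operatorname{span}\{X,\nabla_YX: X\in\Gamma(UQ),\,Y\in\Gamma(TQ)\}$.

We call the system *symmetric* if $G$ acts freely and properly, preserving the metric, $F$, and $dP|_{UQ}$. This allows uniform gravity when $H$ fixes the vertical. Our statements are local in shape, so we take $Q=G\times S$ with $S$ a sufficiently small ball.

We identify each $\xi\in\mathbb R^d$ with its generator $\xi_Q$. The *locked inertia* of the translations is $\mathbb I_q(\xi,\xi')=\langle\!\langle\xi_Q,\xi'_Q\rangle\!\rangle$, and $X\mathbb I$ denotes its derivative along a vector $X$.

**Definition 5.** An invariant subbundle $N$ of the translation directions is *isotropic* if the form $X\mathbb I$ vanishes on $N_q$ for all $q$ and all $X\in U_qQ$. It is *regular* if:

- **(R1)** $N+F^\sharp=TQ$;
- **(R2)** $TQ$ is spanned by $F^\sharp$ and the symmetric products $\nabla_Y\nu+\nabla_\nu Y$, where $Y\in\Gamma(TQ)$ and $\nu\in\Gamma(N\cap F^\sharp)$ are translation-invariant;
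- **(R3)** the subspaces $N_q\subseteq\mathbb R^d$, for $q\in Q$, together span $\mathbb R^d$.

By analyticity, (R3) then holds over every nonempty open subset of $Q$.

**Proposition 1.** *A symmetric mechanical system with a regular isotropic subbundle $N$ is equivariantly equivalent to a controllable linear cascade with $r=\operatorname{rank}N-u$ fiber inputs and $m$ inputs in total.*

*Proof.* Write $q=(x,\sigma)$ with $\sigma=(h,s)$, and choose an invariant frame $X_1,\dots,X_u$ of $UQ$. Define $\mathbb R^u$-valued maps by

$$(a\xi)_i=\langle\!\langle X_i,\xi_Q\rangle\!\rangle,\qquad C(Y,\xi)_i=\langle\!\langle X_i,\nabla_Y\xi_Q\rangle\!\rangle,\qquad \mathcal B(\xi,\xi')=C(\xi_Q,\xi').$$

The translations are commuting Killing fields, so $\mathcal B_i=-\tfrac12X_i\mathbb I$. Equation (3) becomes

$$a\ddot x+\mathcal B(\dot x,\dot x)+2C(\dot\sigma,\dot x)=w(\sigma,\dot\sigma,\ddot\sigma).$$

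Choose an invariant frame for a complement of $N$ among the translation directions. Let $\beta$ be the components of $\dot x$ along this frame, and let $\xi_0(\sigma,\beta)$ be the corresponding vector. Isotropy gives $\mathcal B(\dot x-\xi_0,\dot x-\xi_0)=0$. With $Y=(\xi_0,\dot\sigma)\in TQ$, the system is therefore equivalent to

$$\dot x-\xi_0\in N,\qquad a\ddot x+2C(Y,\dot x)=w+\mathcal B(\xi_0,\xi_0). \tag{4}$$

These are $d-r$ invariant equations, affine in $\dot x$ and $\ddot x$. They form a linear cascade with $b=(s,\beta)$, and $r+k+\dim H=\dim Q-u=m$.

It remains to prove controllability. By (R1), $N$ has a frame $(N_1,N_0)$ with $aN_1=I_u$ and $aN_0=0$, where $N_0$ has $r$ columns. The homogeneous part of (4) reads

$$\dot x=N_1p+N_0f,\qquad \dot p=-\Theta(N_1)p-\Theta(N_0)f,$$

where $\Theta(\nu)=a\dot\nu+2C(Y,\nu)$ is applied to each column. Extending $Y$ to a translation-invariant field, we have

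$$\Theta(\nu)_i=\langle\!\langle X_i,\nabla_Y\nu+\nabla_\nu Y\rangle\!\rangle .$$

Suppose a matrix $\Psi$ as in Lemma 1 exists. The state matrix involves only $\sigma,\dot\sigma,\beta$, so $\Psi$ depends on $\sigma$ alone. Each row $(c,\lambda)$ of $\Psi$ satisfies $cN_0=\lambda\Theta(N_0)$. The right side is linear in $(\beta,\dot\sigma)$ and the left side is independent of these variables, so both vanish.

As $(\beta,\dot\sigma)$ varies, $Y$ ranges over a complement of $N$ in $TQ$. For $Y\in N$, the symmetric product has components $2\mathcal B(Y,\nu)=0$. Thus (R2) forces $\lambda=0$.

Hence $\Psi=(\Psi_1,0)$ and $\Psi A=(0,\Psi_1N_1)$, so $\Lambda=0$. By (1), $\Psi_1$ is constant and annihilates both $N_1$ and $N_0$. This contradicts (R3). ∎

### A. Example Systems

We follow four examples, with inessential constants set to one.

**Example 1** (Planar Rocket with a Passive Disc). A planar rocket at position $x$ has a thrust $f$ and a torque acting on its angle $\theta$. At its center of mass it carries an unactuated disc of angle $s$, attached by a torsion spring. Without gravity, the feasible curves satisfy

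$$\ddot x=f(\cos\theta,\sin\theta),\qquad \theta=s+\ddot s .$$

This is a cascade with base $s$, group $G=\mathbb R^2$, and $m=\dim G=2$.

**Example 2** (Underwater Vehicle). A neutrally buoyant rigid body has body velocities $(v,\Omega)$ and linear impulse $\Pi=M_1v+M_2\Omega$, with arbitrary added mass. All directions except sway are actuated, so the only constraint is

$$\dot\Pi_2+\Omega_3\Pi_1-\Omega_1\Pi_3=0 .$$

We take $G=\mathbb R^3\rtimes SO(2)$, with $m=5$ and $u=1$.

**Example 3** (Indefinite Inertia Variation). Let $G=\mathbb R^8$ act on $\mathbb R^8\times\mathbb R$, with $P=0$ and metric

$$ds^2+e^{s}(dx_1^2+\dots+dx_4^2)+e^{-s}(dx_5^2+\dots+dx_8^2).$$

Let $UQ$ be spanned by $X=\operatorname{grad}(s+x_1)$, so that $m=\dim G$. The Hessian of $s+x_1$ is the nondegenerate form $\tfrac12\partial_s\mathbb I-dx_1\,ds$. Hence $\Delta=TQ$, and there is no orthogonal section. When $u=1$, the fibers of any configuration flat output are orthogonal to $\Delta$ [3], so there is no configuration flat output either.

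**Example 4** (Helicopter). The rigid-body model with small body forces [14] is

$$\ddot x=-ge_3+fRe_3+R\Sigma\tau,\qquad J\dot\Omega+\Omega\times J\Omega=\tau,$$

where $R\in SO(3)$, $\dot R=R\hat\Omega$, the inputs are $f$ and $\tau$, and $\Sigma$ is any constant matrix.

## IV. Dynamic Geometric Flat Outputs

### A. Sufficient Condition

**Theorem 1** (Main Result). *Consider a controllable analytic linear cascade with $r\ge2$ fiber inputs and $\dim G\le m$. There is a nonzero invariant differential function $\delta$ of the base such that the cascade has a dynamic geometric flat output on an open dense subset of the solution jets with $\delta\neq0$.*

*Proof.* We construct a model cascade over the same base that visibly has such an output. We then show that the given cascade is equivariantly equivalent to it.

*Step 1: Remove the right-hand side.* Choose a particular solution $(\bar\chi,\bar e)$ of (2) with entries in $\mathcal K$. These entries are invariant, so the substitution

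$$x\mapsto x-\rho(h)\bar\chi,\qquad e\mapsto e-\bar e$$

is equivariant. We may therefore assume $w=0$.

*Step 2: Build the model.* Set $j=\max(d-r,0)$ and $l'=\max(r-d,0)$. The hypothesis $\dim G\le m$ gives $j\le k$. The model has fiber variables $z\in\mathbb R^d$ and $e'\in\mathbb R^{l'}$. Writing $\chi'=\rho(h)^{-1}z$ and $v'=\rho(h)^{-1}\dot z$, its equations are

$$v'_i=b_i\,v'_d,\qquad i=1,\dots,j. \tag{5}$$

It has $d+l'-j=r$ fiber inputs. As a state equation for $z$ it has $A=0$, so a matrix $\Psi$ as in Lemma 1 would be constant and would annihilate every admissible velocity $\dot z$. These velocities span $\mathbb R^d$ as $b$ varies. Hence the model is controllable.

Where $v'_d\ne0$, equation (5) just defines $b_i=v_i'/v_d'$. Thus

$$y=\big((z,h),\,b_{j+1},\dots,b_k,\,e'\big) \tag{6}$$

is a dynamic geometric flat output of the model. It has $k-j+l'=m-\dim G$ invariant components, as required.

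*Step 3: Encode the symmetry.* Let $M$ and $M'$ be the modules of the cascade and the model. Both are free of rank $r$. Let $T$ be the module of $(D+\hat\omega)\chi=0$, which has dimension $d$ over $\mathcal K$. Its solutions are the curves $\chi=\rho(h)^{-1}c$ with $c\in\mathbb R^d$ constant.

The equations involve $\chi$ only through $v$, so $\chi\mapsto\chi$, $e\mapsto0$ defines a surjection $\epsilon:M\to T$. Translating a solution by $c$ changes an output $\mu\in M$ by the value of $\epsilon(\mu)$ on $\rho(h)^{-1}c$. Define $\epsilon':M'\to T$ in the same way.

*Step 4: Identify the two cascades.* Lemma 2 gives an isomorphism $\iota:M'\to M$ with $\epsilon\circ\iota=\epsilon'$. Representing $\iota$ and its inverse by matrices over $\mathcal R$, we obtain differential operators

$$(\chi',e')=\mathcal P(\chi,e),\qquad(\chi,e)=\mathcal P'(\chi',e').$$

Finitely many operator identities express that these maps preserve solutions and are mutually inverse on them. Let $\delta$ be a common denominator for these identities and for Step 1. Along every base curve with $\delta\ne0$, we obtain a bijection between the solutions of the two cascades.

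The subgroup $H$ fixes $\chi$, $e$, and the coefficients of $\mathcal P$. It therefore fixes $\chi'$ and $e'$, and it acts on $z=\rho(h)\chi'$ through $\rho$. Since $\epsilon\circ\iota=\epsilon'$, translation by $c$ adds $\rho(h)^{-1}c$ to $\chi'$ and fixes $e'$, so it adds $c$ to $z$. The bijection is thus $G$-equivariant, and (6) pulls back to the required output. ∎

**Remark 1.** No differential equation is integrated in this construction. The variables $e$ may include any number of passive linear modes.

### B. Sharpness

Fix $2\le d\le m$ and let $k=m-1$. On $\mathbb R^d\times\mathbb R^k\times\mathbb R^k$, with coordinates $(x,\theta,s)$, consider the Lagrangian and control codistribution

$$\tfrac12\big(|\dot x|^2+|\dot\theta|^2+|\dot s|^2-|\theta-s|^2\big),\qquad F=\operatorname{span}\{d\theta_1,\dots,d\theta_k,\ \gamma(\phi)\cdot dx\}, \tag{7}$$

where

$$\phi=\theta_1+\theta_2^2+\dots+\theta_k^2,\qquad \gamma(\phi)=(\cos\phi,\sin\phi,\phi,\phi^2,\dots,\phi^{d-2}).$$

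This system is symmetric under the translations $G=\mathbb R^d$. For $d=m=2$ it is Example 1.

**Theorem 2.** *System (7) is a controllable linear cascade with $r=1$, and so it is flat at generic jets. It has no analytic symmetry-preserving flat output, of any order, on any nonempty open set of jets.*

The idea is that a symmetry-preserving output would force the thrust direction to depend rationally on the high derivatives of that output.

*Proof.* The feasible curves satisfy $\theta=s+\ddot s$ and $\ddot x=f\gamma(\phi)$, which is a cascade with base $s$. With state $(x,\dot x)$ the matrix $A$ is constant, so any $\Psi$ in Lemma 1 is constant. Each row $(c,\lambda)$ has $\lambda\cdot\gamma(\phi)\equiv0$, and hence $\lambda=0$. The same applies to $(c,0)A=(0,c)$, so $c=0$. Thus the cascade is controllable.

*Step 1: A reference flat output.* Put $\tilde x=e^{-i\phi}(x_1+ix_2)$. The equations become

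$$(D+i\dot\phi)^2\tilde x=f,\qquad \ddot x_{j+2}=f\phi^j\quad(1\le j\le d-2).$$

Their real and imaginary parts have coefficients in $\mathbb R(s,\dot s,\dots)$. By Fact 1.3, the module has a basis $\zeta$ with coefficients in this field, and $(s,\zeta)$ is a flat output at generic jets.

Let $V_1,V_2$ be the prolonged generators of translation in $x_1,x_2$. They commute with $D$. The derivation $V_1+iV_2$ sends $\operatorname{Re}\tilde x$ to $e^{i\phi}$ and $\operatorname{Im}\tilde x$ to $ie^{i\phi}$, and it annihilates the other variables. Therefore

$$(V_1+iV_2)\zeta=e^{i\phi}W,\qquad W\in\mathbb C(s,\dot s,\dots). \tag{8}$$

We have $W\ne0$, because $x_1$ is a differential function of $(s,\zeta)$ and $V_1x_1=1$.

*Step 2: A smaller field.* Suppose $y$ is a symmetry-preserving flat output. Shrink its domain to a coordinate box on which $(s,\zeta)$ is also a flat output. Let $\mathcal F$ be the field of fractions of the differential functions there.

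Let $p\ge0$ be the highest order of a derivative of $y$ on which $s$ depends. Let $\mathcal F_0\subseteq\mathcal F$ be generated by the analytic functions of $(y,\dots,y^{(p)})$ and by the coordinates $y^{(p+1)},y^{(p+2)},\dots$. Its elements are rational in the derivatives of order greater than $p$.

The field $\mathcal F_0$ is closed under $D$, and it contains $s$ and all derivatives of $s$. Since $y$ is symmetry-preserving, it also contains $V_1y^{(j)}$ and $V_2y^{(j)}$ for all $j$.

*Step 3: Descent to that field.* The one-forms on jet space with coefficients in $\mathcal F$ form an $\mathcal F[D]$-module, which is free on the differentials of any flat output. Its quotient by the submodule generated by $ds_1,\dots,ds_k$ is therefore free on $d\zeta$.

In the basis $dy$, this quotient is presented by a matrix over $\mathcal F_0[D]$. By Fact 1.3, it has a basis element

$$\eta=\sum_{\alpha,j}c_{\alpha j}\,dy_\alpha^{(j)},\qquad c_{\alpha j}\in\mathcal F_0 .$$

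Two bases of a free module of rank one differ by a unit. Hence $\eta\equiv\mu\,d\zeta$ modulo the forms $ds^{(j)}$, for some nonzero $\mu\in\mathcal F$.

The fields $V_1,V_2$ annihilate every $ds^{(j)}$, and $\eta(V_1),\eta(V_2)\in\mathcal F_0$. By (8), both $\mu e^{i\phi}W$ and $\mu e^{-i\phi}\overline W$ lie in $\mathcal F_0(i)$. So do $W$ and $\overline W$. Taking the quotient gives $e^{2i\phi}\in\mathcal F_0(i)$, and therefore

$$\cos2\phi\in\mathcal F_0. \tag{9}$$

*Step 4: Contradiction.* Choose $\alpha$ with $\partial s/\partial y_\alpha^{(p)}\not\equiv0$. Freeze all jet coordinates except $t=y_\alpha^{(p+2)}$ at generic values. Then $\theta=s+\ddot s$ is affine in $t$, with nonzero slope $\partial s/\partial y_\alpha^{(p)}$.

It follows that $\phi$ is a nonconstant polynomial in $t$. Indeed, it is quadratic if any of $\theta_2,\dots,\theta_k$ varies, and linear otherwise. By (9), $\cos2\phi(t)$ is rational on an interval. This is impossible, since its analytic continuation is nonzero and has infinitely many zeros. ∎

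### C. Conditions for Mechanical Systems

**Theorem 3.** *Consider an analytic mechanical system on $G\times S$ that is symmetric under $G=\mathbb R^d\rtimes H$, with $\dim G\le\operatorname{rank}F$. Suppose an invariant subbundle $N$ of the translation directions, of rank at least $u+2$, satisfies:*

- **Isotropy:** *$X\mathbb I$ vanishes on $N$ for all $X\in UQ$.*
- **Regularity:** *conditions (R1)–(R3) hold.*

*Then the system has a dynamic geometric flat output on an open dense set of feasible jets.*

*Proof.* Apply Proposition 1 and Theorem 1. After clearing denominators, the jets excluded by that construction form the zero set of an invariant differential function that is not identically zero on feasible jets. The feasible jets of each finite order form a connected analytic manifold, parametrized by the state, the inputs, and their derivatives. The excluded set is therefore closed and nowhere dense. ∎

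The theorem applies when the derivatives $X\mathbb I$ vanish, and also when they are strongly indefinite. For the first case, take $N$ to consist of all translation directions, so that (R3) is automatic.

**Corollary 1.** *Consider an analytic symmetric system with $\dim G\le\operatorname{rank}F$ and $d\ge u+2$. Suppose that $X\mathbb I=0$ for all $X\in UQ$, and that the full bundle of translation directions satisfies (R1) and (R2). Then the conclusion of Theorem 3 holds.*

For the second case we use a result on quadratic maps.

**Fact 2** (Agrachev and Sachkov [15, §20.2]). Let $\mathcal B$ be a symmetric bilinear map from a finite-dimensional real vector space to $\mathbb R^u$. If $\lambda\mathcal B$ has at least $u$ negative eigenvalues for every covector $\lambda\ne0$, there is a vector $\nu$ with $\mathcal B(\nu,\nu)=0$ and $\mathcal B(\cdot,\nu)$ surjective.

**Corollary 2.** *Consider an analytic symmetric system with $\dim G\le\operatorname{rank}F$. Suppose that at one point $q_0$, every nonzero $X\in U_{q_0}Q$ satisfies:*

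1. *$X$ is not orthogonal to all translations;*
2. *$X\mathbb I$ has at least $u(u+3)$ positive eigenvalues.*

*Then the conclusion of Theorem 3 holds over an invariant neighborhood of $q_0$.*

*Proof.* We may assume that $q_0$ has identity group component and shape $s_0$. In the notation of Proposition 1, $a$ is surjective, and each $\lambda\mathcal B$ with $\lambda\ne0$ has at least $u(u+3)$ negative eigenvalues.

We first construct an isotropic subspace at $q_0$. Given $\nu_1,\dots,\nu_j$ with $0\le j\le u+1$, set

$$Z_j=\{\xi\in\ker a:\ \mathcal B(\xi,\nu_i)=0\text{ for all }i\le j\}.$$

Its codimension is at most $u(u+2)$, so Fact 2 applies on $Z_j$ and provides $\nu_{j+1}\in Z_j$. The resulting $u+2$ vectors satisfy

$$\mathcal B(\nu_i,\nu_j)=0,\qquad i\le j. \tag{10}$$

Each $\mathcal B(\cdot,\nu_{j+1})$ is surjective on $Z_j$. Hence $\Phi(\xi)=(\mathcal B(\xi,\nu_i))_i$ maps $\ker a$ onto $\mathbb R^{u(u+2)}$. In particular, the $\nu_i$ are independent, and $\mathcal B(\cdot,\nu)$ is surjective for every nonzero $\nu$ in their span.

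The linearization of (10) sends variations $\nu_i'$ to $\mathcal B(\nu'_i,\nu_j)+\mathcal B(\nu_i,\nu'_j)$. It is surjective even when all $\nu_i'$ lie in $\ker a$. By the implicit function theorem, any small perturbation of the $\nu_i$ can be corrected within $\ker a$ to restore (10). We use this to make $a\nu_1,\dots,a\nu_u$ independent, keeping $\Phi$ surjective.

For $s$ near $s_0$, the nearby solutions of (10) span an analytic family of isotropic subspaces $N(s,\tau)$, with $\tau$ in a small ball. All of them satisfy (R1). They also satisfy (R2), because $N\cap\ker a$ contains some $\nu\ne0$, and its symmetric product with $\xi_Q$ has components $2\mathcal B(\xi,\nu)$.

To obtain (R3), we show that the subspaces $N(s_0,\tau)$ span $\mathbb R^d$. A covector annihilating all of them annihilates each $\nu_i'$ in every solution of the linearized equations. Since $\Phi$ is surjective, every $\nu_1'\in\ker\mathcal B(\cdot,\nu_1)$ occurs in such a solution, and so does every $\nu'_2\in\ker\mathcal B(\cdot,\nu_2)$. For the same reason, these two kernels sum to $\mathbb R^d$. The covector is therefore zero.

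Choose finitely many $\tau_i$ such that the $N(s_0,\tau_i)$ span $\mathbb R^d$. Since $\dim S\ge u\ge1$, there are distinct points $s_i$ near $s_0$ such that the $N(s_i,\tau_i)$ still span. Identify the parameter ball analytically with a Euclidean space, and choose a polynomial map with $\tau(s_i)=\tau_i$. The invariant extension of $N(s,\tau(s))$ satisfies the hypotheses of Theorem 3. ∎

We now return to the examples.

**Example 1** (*continued*). By Theorem 2, the rocket with a disc is flat but has no analytic symmetry-preserving flat output. Adding one uncoupled actuated coordinate $e$ raises $r$ to two, so Theorem 1 applies. Explicitly, scale $\zeta$ so that translation by $c$ adds $c_1+\lambda c_2$ to it. Here $\lambda$ is a differential function of $s$, which is nonconstant because the action is free. Then

$$z_2=\dot\zeta/\dot\lambda+e,\qquad z_1=\zeta-\lambda z_2$$

transforms as a point. These equations can be solved for $\zeta$ and $e$, so $(z,s)$ is a dynamic geometric flat output.

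**Example 2** (*continued*). The unactuated direction $X$ is itself a translation, so $X\mathbb I=0$ and (R1) holds. For a body translation $\nu$ with $(M_1\nu)_2=0$, the constraint gives

$$\Theta(\nu)=\Omega_3(M_1\nu)_1-\Omega_1(M_1\nu)_3 .$$

This is not identically zero, so (R2) holds. By Corollary 1, for any added mass the vehicle generically has a flat output consisting of a point, a heading, and one invariant scalar.

**Example 3** (*continued*). Here $a=dx_1$, and $X\mathbb I$ has four eigenvalues of each sign. Corollary 2 gives a $G$-valued equivariant flat output. Its hypotheses and the equality $\Delta=TQ$ persist locally under $C^1$-small analytic symmetric perturbations of the metric and of $F$. We thus obtain an open set of symmetric systems with dynamic geometric flat outputs but no configuration flat outputs.

**Example 4** (*continued*). This example shows that $r=1$ sometimes suffices. Without gravity, the helicopter is a cascade with base $R$, with $\tau$ expressed through $\Omega$ and $\dot\Omega$. It is controllable by the argument at the start of Theorem 2, since the vectors $Re_3$ span $\mathbb R^3$. Hence there are functions $\bar\chi,\bar f$ of the jets of $\Omega$ with

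$$D^2(R\bar\chi)=\bar fRe_3+R\Sigma\tau .$$

With gravity restored, the point $z=x-R\bar\chi$ obeys

$$\ddot z=-ge_3+(f-\bar f)Re_3 .$$

This is the ideal quadrotor. Near generic jets, $z$ and the heading therefore form a dynamic geometric flat output for $\mathbb R^3\rtimes SO(2)$. Franchi [16, footnote 2] notes that he knows of no flat output with freely assigned heading for this model.

## V. Discussion

Theorems 1 and 2 reflect the same algebraic fact. With one fiber input, a basis of $M$ is unique up to a scalar factor, so the ratios between the actions of different translations on it are invariants of the cascade. Theorem 2 turns one such ratio into an obstruction. With two fiber inputs, changes of basis may involve differential operators, and by Lemma 2 no such invariant survives.

The results have several limitations. The outputs may involve many derivatives, and their singular sets may contain equilibria such as hover. When an orthogonal section exists, the configuration output of [5] will usually be preferable. We have not characterized configuration outputs, nor decided which cascades with $r=1$ can be symmetrized; Examples 1 and 4 show that both outcomes occur. Theorem 2 also leaves open whether flatness at an equilibrium, for a free action, implies the existence of an equivariant flat output there.

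## VI. Conclusion

For controllable analytic linear cascades with at least two fiber inputs, the necessary condition $\dim G\le m$ is also sufficient for a dynamic geometric flat output at generic jets. With one fiber input, flat mechanical systems with any number $m\geq2$ of actuators can fail to have an analytic symmetry-preserving flat output of any order. For mechanical systems, the positive result replaces the search for an orthogonal section by isotropy and regularity conditions, and these hold on open sets of symmetric systems where no such section exists.
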